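# Only Three Laws of Recall for Finite-State Associative Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The square-root law of free recall was derived from a single retrieval rule, a greedy walk on a random similarity matrix, and it has been unclear which features of that rule matter. We classify all deterministic rules that retain the current item, the previous item and one of finitely many internal states, and that consult only the ranks of a bounded number of closest associates. For a symmetric matrix with independent, identically distributed continuous entries, we prove that the number of items recalled out of $M$ is asymptotically either bounded, of order $\sqrt M$, or of order $M$. The square root arises exactly when the search keeps following unreciprocated associations without returning. In particular, every rule in this class that excludes the previous item has mean recall of order $\sqrt M$. A search that stops making such moves, and is not trapped early, becomes reversible and recalls a positive fraction of the list. A rule with a single internal state does this with positive probability.

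Keywords: Free recall, Deterministic walk, Finite automaton, Random graph, Universality

---

People recall a shrinking fraction of a list as the list gets longer. Building on Romani et al. (2013), Naim et al. (2020) explained this by a deterministic search on a random symmetric similarity matrix, in which each item cues its closest associate other than the item just recalled. The search eventually cycles, after visiting about $\sqrt{3\pi M/2}$ of the $M$ items in memory on average. This prediction agreed closely with their experiments. The authors found the success of so simple a rule puzzling, and asked which aspects of the model are crucial.

A real search need not be greedy. It could alternate between strong and weak associates, switch strategies, or return to a cue that has led nowhere. Each such variant might be expected to have its own scaling law. Here we show that a large class of them has only three laws, and we identify the feature that selects the square root.

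We keep the random symmetric matrix, whose entries above the diagonal are independent with a common continuous distribution. We allow any search that obeys two principles:

- The search retains the current item, the previous item and an internal state from a finite set $Q$. On reaching an item, it observes the rank of the previous item among the $k$ closest associates of the current one, or observes that it is not among them.
- A fixed table converts the state and this observation into a new state and a move. The move leads to an associate of specified rank, at most $k$, or back to the previous item.

The set $Q$, the number $k$ and the table are arbitrary but do not depend on $M$. The search starts at a uniformly random item, and $R$ is the number of distinct items it visits. The rule of Naim et al. has one state and $k=2$: it chooses rank 2 after observing rank 1, and rank 1 otherwise.

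A step from $u$ to $v$ is *unreciprocated* if $u$ is not among the $k$ closest associates of $v$. The search can undo such a step only by going back immediately, which we call a *retreat*. If it moves on, we call the step a *jump*.

The asymmetric case gives some intuition. If all the rows of the matrix were independent, almost every association would be unreciprocated. The search could then advance only by jumping to essentially random items, and it would repeat itself after about $\sqrt M$ jumps, as a random mapping does (Harris, 1960). With a symmetric matrix, reciprocated associations form a network that the search can traverse in both directions. The search can then make long detours and revisit items in different states, so the random-mapping argument no longer applies.

As $M\to\infty$, the surroundings of the first item become an infinite random tree (see Supplemental Material). On this tree, let

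- $p_0$ be the probability that the search visits finitely many items;
- $p_{1/2}$ be the probability that it jumps infinitely often;
- $p_1$ be the probability that it visits infinitely many items but jumps finitely often.

These probabilities sum to one.

**Theorem.** *For every rule obeying the two principles, on the random symmetric matrix,*

$$
\mathbb P(R\le K)\to p_0,\qquad
\mathbb P\big(\sqrt M/K\le R\le K\sqrt M\big)\to p_{1/2},\qquad
\mathbb P(R\ge M/K)\to p_1. \tag{1}
$$

*Here each arrow means that $\lim_{K\to\infty}\limsup_{M\to\infty}$ of the absolute difference is zero.*

Thus no table can produce recall of order $\log M$, $M^{1/3}$ or $M^{3/4}$ with non-vanishing probability. For natural families of rules, the applicable law can be read from the table.

**Corollary.** *In the same setting:*

*(a) If the rule never retreats, then $p_1=0$.*

*(b) If the rule never returns to the previous item, then $p_{1/2}=1$, and for constants $c,C>0$ depending on the rule,*

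$$c\sqrt M\le \mathbb E R\le C\sqrt M. \tag{2}$$

*(c) If the rule never jumps, then $p_{1/2}=0$. One such rule is rotation: after observing rank $r\le k$, choose the next rank in cyclic order, and otherwise retreat. Rotation has $p_1\ge 1/16$ for $k=3$, and $p_1\to1$ as $k\to\infty$.*

The difficult part of the theorem is the third law. The network of reciprocated associations contains dead ends of every finite shape, and a search that survives without jumping has to find its way out of them. We show that this forces the search into a set of configurations on which its dynamics is one-to-one, even if its table is not. It can then no longer merge into the middle of its own path, which is how recall ends under the square-root law. We also show that the cycles of this dynamics, apart from a negligible part, have either bounded or linear length.

## Discussion

Within the class studied here, neither greediness nor the absence of internal states is responsible for the square root. The exponent comes from irreversible moves, and excluding the previous item is enough to force such moves. Determinism and a small working memory do not by themselves limit recall to $\sqrt M$. Rotation retains the same two items as the original model, but it uses the previous item as a cue to return to. This suggests examining returns to earlier cues in experiments on practised recall. We have not tested this suggestion.

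The greedy rule is known in statistical physics as a tourist walk. Terçariol and Martinez (2008) obtained its square-root law and limiting distribution by approximate calculations. Birthday bounds for *random* non-backtracking walks were proved by Bencs et al. (2026) and Dozier (2026). Finite automata exploring graphs have been studied in the worst case (Fraigniaud et al., 2005) and for particular rules with random labels (White, 2013). Rotation traces the faces of a ribbon graph, and random regular ribbon graphs are known to have faces of linear length (Gamburd, 2006). We know of no earlier classification of all finite-state rules on a random graph.

The closest general result is that of Baccelli et al. (2018), who divide deterministic dynamics on unimodular random graphs into three qualitative classes. Their result does not give orbit sizes in large finite graphs, but Lemma 6 below is a case of their theory. We also use the Poisson weighted tree (Aldous and Steele, 2004), mass transport (Aldous and Lyons, 2007), return maps of two-way automata (Shepherdson, 1959), and local modifications in the manner of Burton and Keane (1989). The idea that a deterministic automaton on trees is forced into something like depth-first search appears in Bojańczyk and Colcombet (2006).

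Our results determine orders of magnitude and leave the coefficients open. They do not cover correlated similarities, rules that read similarity values, or cues that combine several items.

---

# Supplemental Material

## Methods

### Recall model

Only the order of the similarities matters. We therefore replace them by independent exponential *weights* $W_{uv}=W_{vu}$ of mean $M$, with small weights standing for high similarity. The *associates* of $v$ are the $k$ items of smallest weight in its row, and $\rho(v)$ is the $k$th smallest weight. Item $v$ has *ports* $1,\dots,k$, and port $j$ leads to its $j$th associate.

A rule consists of an initial port, an initial state and a table

$$\delta:Q\times\{1,\dots,k,\infty\}\to Q\times\{1,\dots,k,\text{back}\}.$$

On arriving at $v$ from $u$ in state $q$, the search applies $\delta(q,r)$. Here $r$ is the port of $v$ that leads to $u$, or $\infty$ if there is none. For $r\le k$, "back" means port $r$.

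Mutual associates are joined by an edge of a graph $H$, whose components we call *clusters*. Ports that do not belong to an edge of $H$ are *stubs*. A *configuration* $(v,j,q)$ means that the search is about to leave $v$ through port $j$ in state $q$.

Let $F$ map a configuration to the next one, counting a step through a stub and the subsequent retreat as one move. If the step is a jump, $F$ is undefined. An *orbit* always means an orbit of $F$. The map $F$ depends only on $H$ and its port numbers. It therefore also acts on any tree with ports and stubs, including the universal cover of $H$.

Constants $c,C>0$ may depend on the rule.

### The infinite list

Let $\xi_1<\xi_2<\cdots$ denote a Poisson process of rate one. The root of the limiting tree has ports of weights $\xi_1,\dots,\xi_k$. Beyond a port of weight $w$ lies an independent *branch*, whose law $P_w$ is defined recursively.

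The top vertex of the branch has its own Poisson process, and its ports carry the $k$ smallest of $w,\xi_1,\xi_2,\dots$. If $w$ is among them, that port leads back. Otherwise the original port is a stub. Every other port of the top vertex carries a new branch.

A branch is *finite* if only finitely many of its vertices can be reached without passing a stub. We identify finite branches that differ only beyond stubs, so there are countably many.

**Coupling.** Reveal the associates and port weights of items one at a time. Each new item is either a uniformly random start or an associate of an earlier item. This exploration can be coupled with the tree, using an independent tree for each start, so that

$$\mathbb P(\text{first discrepancy at the $n$th item}\mid\text{past})\le Cn/M. \tag{S1}$$

To see this, represent each $W_{uv}$ as the first point of a Poisson process of rate $1/M$. The processes joining the $n$th item to items not yet encountered are untouched. For each of the $O(n)$ items already encountered, take a process of rate $1/M$ containing the unrevealed points, if any. The superposition has rate one. A discrepancy requires one of its first $k$ points to belong to an item already encountered, which gives (S1).

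**Symmetry.** The cluster of the root is thus the local limit of $H$. It obeys the *mass transport principle*: under any rule for sending mass that does not refer to the root, the root sends and receives the same expected mass. In particular, whatever holds almost surely at the root holds almost surely at every vertex.

The Mecke formula for Poisson processes gives, for $g\ge0$,

$$\mathbb E\sum_{e}g(w_e,T_e^-,T_e^+)=\int_0^\infty (P_w\otimes P_w)\big[g(w,T^-,T^+);\ \text{neither is a stub}\big]\,dw. \tag{S2}$$

The sum is over cluster edges at the root, and $T_e^\pm$ are the two sides of $e$.

Sets of branches will always be measurable and defined by ranks alone.

**Lemma 1.** *For a set $\mathcal A$ of branches, $P_w(\mathcal A)$ is continuous in $w>0$. It is either always zero or always positive.*

*Proof.* The top weights $w$ and $w'$ give the same ranks unless a Poisson point lies between them. This proves continuity.

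Let $I$ be an open interval of length less than one containing $w$ and $w'$. Let $h$ be an increasing diffeomorphism of $I$ with $h(w)=w'$. Extend the tree by giving every Poisson point a child. Among edges with weights in $I$, the component of the top edge is a subcritical branching process, so it is finite.

Apply $h$ to the weights in this component. At each vertex either all or none of the weights in $I$ move, so no rank changes. Given the shape of the component and everything outside it, its weights below the top edge were independent and uniform on $I$. The transformed law is therefore equivalent to $P_{w'}$. Chaining intervals completes the proof. ∎

In the second case we call $\mathcal A$ *positive*. We use two consequences throughout.

- Prescribing a finite pattern of ranks, and positive sets at some of its free ports, gives a positive set. In particular, every finite branch is positive.
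- By (S2), almost sure properties of a cluster survive the replacement of one side of an edge by any finite branch.

Call a weight *moderate* if it lies in $[1/A,A]$. Let $\eta(A)$ be the probability that one of $\xi_1,\dots,\xi_k$ is not moderate, and take $A$ so large that $k\eta(A)<1$. The expected number of descending paths of $n$ immoderate edges from a given vertex is at most $(k\eta(A))^n$. Hence almost surely every ray contains infinitely many moderate edges.

The *return map* of a branch is the partial map that sends $q$ to $p$ if a search entering in state $q$ first comes back in state $p$. We call such a passage an *excursion*.

A search that visits infinitely many vertices never repeats a directed edge in the same state. It therefore converges to an end of the tree, along a ray $e_1,e_2,\dots$. Let $T_n$ be the branch beyond $e_n$. Let

$$\sigma_n=(q_1,p_1,\dots,q_{m-1},p_{m-1},q_m)$$

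list the states in which $e_n$ is crossed. There are finitely many possible such words. A branch *fits* this word if it returns $q_i$ as $p_i$ for $i<m$ and never returns $q_m$.

**Lemma 2.** *Fix an event $E$ and finitely many positive sets. Almost surely, if $E$ occurs and the search visits infinitely many vertices, the following statement fails for infinitely many $n$: one of these sets consists of branches that fit $\sigma_n$, and substituting almost any of them for $T_n$ destroys $E$.*

*Proof.* Define $e_n$ whenever some edge at depth $n$ has a last crossing that points away from the root. Let $\mathcal H_n$ reveal $e_n$, its weight $w_n$, the word $\sigma_n$ and the tree outside $T_n$. If $e_n$ does not exist, let $\mathcal H_n$ reveal everything. These $\sigma$-fields increase and generate the whole tree.

Given $\mathcal H_n$, the branch $T_n$ has law $P_{w_n}$ conditioned to fit $\sigma_n$. If the statement holds and $w_n$ is moderate, Lemma 1 gives $\mathbb P(E^c\mid\mathcal H_n)\ge c$. By Lévy's zero-one law, this happens only finitely often on $E$. But infinitely many $w_n$ are moderate. ∎

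### Solution for searches that keep jumping

Call a pair $(j,q)$ *safe* if the search started at the root with port $j$ and state $q$ almost surely jumps infinitely often. A jump *lands in* the pair with which the search leaves the item it has jumped to.

**Lemma 3.** *In any matrix, all jumps of a search started from a safe pair land in safe pairs. On the tree, almost surely, a search with infinitely many jumps lands in a safe pair.*

*Proof.* The tree beyond a stub of weight $w$ has the root law conditioned on $\rho<w$. By Lemma 1, these two laws have the same null events defined by ranks. The path to the first jump in any matrix lifts to a finite pattern in the cover, and this pattern has positive probability on the tree. A safe start therefore cannot lead to an unsafe landing.

Let $E$ be the event that there are infinitely many jumps, all landing in unsafe pairs. For a word $\sigma$, consider the branches that fit $\sigma$ and in which the last entry leads to finitely many jumps. On $E$, this set is positive for each $\sigma=\sigma_n$. Indeed, we can keep the pattern explored in $T_n$ up to the first jump at or after the last entry, and attach a suitable positive set beyond that jump. Lemma 2 gives $\mathbb P(E)=0$. ∎

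**Lemma 4.** *On the tree, let $Z$ be the number of configurations up to and including the first jump. For every starting pair, $\mathbb E[Z;\ \text{a jump occurs}]<\infty$.*

*Proof.* Say that a configuration *drains* to the jump at which its orbit ends, if there is one. By mass transport, the expected number of configurations draining to jumps at the root is at most $k|Q|$.

Suppose that a configuration in a branch $T$ drains to a jump outside $T$. Its crossings of the top edge form a word $\beta=(p_0,q_1,p_1,\dots,q_m,p_m)$. Let $\mathfrak B$ be the finite set of words that arise in this way in some tree.

For $\beta\in\mathfrak B$, define $U_\beta(T)$ as follows. If $T$ returns every $q_i$ as $p_i$, it is the number of configurations whose orbit first leaves $T$ in state $p_0$. Otherwise it is zero. Let $u_\beta(w)$ be its mean under $P_w$.

Fix a finite opposite side $t_\beta$ on which $\beta$ ends in a jump. When $t_\beta$ is attached to $T$, all $U_\beta(T)$ configurations drain to a jump at bounded distance from the top edge. Mass transport and (S2) give

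$$\int_0^\infty P_w(t_\beta)\,u_\beta(w)\,dw<\infty.$$

By Lemma 1, $u_\beta$ is integrable over every interval $[1/A,A]$.

A configuration counted by $U_\beta(T)$ either lies at the top vertex or is counted by $U_{\beta'}(T')$ for a child branch $T'$. Attaching $t_\beta$ shows that we can take $\beta'\in\mathfrak B$. Let $s_n$ be the supremum of $u_\beta(w)$ over $\beta$ and $w$ when only depths up to $n$ are counted. Separating moderate from immoderate child weights gives

$$s_{n+1}\le C(A)+k|\mathfrak B|\,\eta(A)\,s_n.$$

Taking $A$ large shows that every $u_\beta$ is bounded.

The mean in the lemma is at most the expected number of pairs $(a,b)$ of configurations that drain to the same jump, with $a$ at the root. For each pair, send unit mass from the vertex of $a$ to the median of $a$, $b$ and the jump. If the median is the root, each of $a,b$ lies either at the root or in a branch not containing the jump, and they do not share a branch. The branches are independent given their weights. The expected mass received is therefore at most $(k|Q|+k\sum_\beta\sup u_\beta)^2$. ∎

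Let $Z^*$ be the sum of $Z$ over all safe pairs. By Lemma 4, we can fix $\varepsilon>0$ with

$$\gamma=\mathbb E[Z^*;\ \rho<\varepsilon]<1.$$

Call a stub, or a jump through it, *light* if its weight is below $\varepsilon$, and *heavy* otherwise. A *run* is the search from a safe pair up to the next heavy jump.

Runs from the root have finite mean length. To see this, let $Z_i$ be the length of the $i$th stretch between jumps in a run, or zero if there is no such stretch. Then $Z_{i+1}$ is at most the sum of $Z^*$ over the trees beyond the light stubs used in stretch $i$. When a port of weight $w<\varepsilon$ is first used, its branch is unexplored, so its expected contribution is $\mathbb E[Z^*;\rho<w]\le\gamma$. Hence $\mathbb EZ_{i+1}\le\gamma\,\mathbb EZ_i$.

Let $Y_M(v)$ count the distinct configurations in all runs from item $v$. Let $Y$ be its counterpart on the tree, so that $\mathbb EY<\infty$. By (S1), the two explorations differ before $\sqrt M$ configurations have been seen with probability at most $C\,\mathbb E[\min(Y,\sqrt M)^2]/M$. This is $o(M^{-1/2})$ by dominated convergence. Thus

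$$\mathbb E\min(Y_M,\sqrt M)\le C,\qquad \mathbb P(Y_M>\sqrt M)=o(M^{-1/2}). \tag{S3}$$

**Proposition 5.** *Let $R'$ count the items visited after the first heavy jump that lands in a safe pair, with $R'=0$ if there is no such jump. Then $R'/\sqrt M$ is tight.*

*Proof.* Let $\mathcal D$ consist of $H$, all port weights and the targets of the light stubs. It determines every $Y_M(v)$.

In the joint density of all associates and port weights, a pair $u,v$ contributes $M^{-1}e^{-W_{uv}/M}$ if either is an associate of the other. Otherwise it contributes $e^{-\max(\rho(u),\rho(v))/M}$. A stub of $u$ with weight $w$ and target $v$ has $\rho(v)<w\le\rho(u)$. The ratio of the two contributions is then $M^{-1}e^{(\rho(u)-w)/M}$, which does not depend on $v$. So, given $\mathcal D$ and all other targets, the target of a heavy stub is uniform among the items with $\rho(v)<w$ that are not already associates of $u$.

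Let $V=\{v:\rho(v)<\varepsilon\}$. By (S1) and Chebyshev's inequality, $|V|\ge cM$ except with probability $O(1/M)$. Assume this bound, and reveal the target of a heavy stub only when the search first jumps through it. Given the past, the target equals any specified item with probability at most $C/M$. It lies in any specified $S\subset V$ with probability at least $(|S|-k)/M$.

The landing pair $a$ is known before the target is revealed. Let $S_a$ be the set of items of $V$ already reached by a jump landing in $a$. While $|S_a|<\sqrt M$, each new target with pair $a$ enlarges $S_a$ with probability at least $c/2$. Afterwards, each lies in $S_a$ with probability at least $(\sqrt M-k)/M$. In that case a configuration repeats and nothing more is revealed. The number $N$ of revealed targets $v_1,\dots,v_N$ therefore satisfies $\mathbb E[N\mid\mathcal D]\le C\sqrt M$.

It follows that for every $\phi\ge0$,

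$$\mathbb E\Big[\sum_{i\le N}\phi(Y_M(v_i));\ |V|\ge cM\Big]\le C\sqrt M\;\mathbb E\phi(Y_M). \tag{S4}$$

Each configuration accounts for at most two items, so Lemma 3 gives $R'\le2\sum_iY_M(v_i)$. Now apply (S4) and (S3) with $\phi(y)=\min(y,\sqrt M)$ and with $\phi(y)=\mathbf 1\{y>\sqrt M\}$. ∎

### Solution for searches that stop jumping

In this subsection we work in the cluster of the root and ignore everything beyond its stubs. Let $B$ be the set of configurations with an infinite past under $F$, including the periodic ones.

**Lemma 6.** *Almost surely $F$ is a bijection of $B$. It preserves the measure on clusters with a marked configuration of $B$ at the root.*

*Proof.* Every element of $B$ has a predecessor in $B$ and at most one successor, which also lies in $B$. Let each element send unit mass to its successor. Each then receives at least one unit and sends at most one, so mass transport forces equality. Applying mass transport with an arbitrary nonnegative function as the mass gives invariance. ∎

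Thus $B$ splits into cycles and disjoint nonperiodic two-sided orbits, which we call *lines*. A line comes from an end of the tree, its *source*, and goes to an end, its *sink*. It is a *through line* if these ends differ.

A configuration is *$L$-cyclic* if it is periodic in every finite tree that agrees with the given tree within distance $L$ of it. It is *cyclic* if this holds for some $L$. In $H$, we apply this definition in the universal cover.

The successor of a cyclic configuration exists and is cyclic. Two distinct cyclic configurations cannot have the same successor, since both would be periodic in a common finite tree. Therefore

$$\text{in the finite graph $H$, every cyclic configuration lies on a cycle of $F$.} \tag{S5}$$

Call an infinite forward orbit with vertices $v_0,v_1,\dots$ *good* if both of the following hold:

- its speed $\liminf_t d(v_0,v_t)/t$ is positive;
- for some $L$, it contains infinitely many $L$-cyclic configurations.

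Goodness depends only on the tail of the orbit and the tree near that tail.

Call a depth $D$ *sufficient* for a branch $T$ if two conditions hold. First, every excursion into $T$ stays above depth $D$. Second, whenever an orbit started at depth $D$ leaves $T$, its first exit has an infinite past inside $T$. All large depths are sufficient, by König's lemma and the finiteness of $Q$.

**Lemma 7.** *Almost surely every through line is good, and every other line has speed zero.*

*Proof.* A through line contains a last crossing of each edge on the path between its ends. By Lemma 6 and the ergodic theorem, these crossings have positive frequency. The speed is therefore positive.

For a line whose ends coincide, consider its crossings toward that end. Only finitely many vertices of the line lie behind any such crossing. By the ergodic theorem, the frequency of crossings with at least $n$ such vertices behind them tends to zero as $n\to\infty$. For each $n$, all but finitely many last crossings along the ray to the end are of this kind. Their frequency, and hence the speed, is zero.

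By Poincaré recurrence, it remains to find one cyclic configuration on each through line. Choose an edge $e$ separating its ends, with sides $T^-$ and $T^+$. Let $\mathcal S$ be the finite set of lines crossing $e$. Let $t^\pm$ be arbitrary finite branches that agree with $T^\pm$ down to a fixed sufficient depth.

In the tree $(t^-,t^+)$, each $\alpha\in\mathcal S$ runs unchanged from its first crossing of $e$ to its last. It then descends to the sufficient depth on the side of its sink. If it ever comes back, it does so at the first crossing of a line $\pi(\alpha)\in\mathcal S$ whose source is on that side. This defines a partial map $\pi$.

Now replace only $T^+$ by $t^+$. Lemma 6 holds in this tree, and the lines from $T^-$ to $T^+$ keep their infinite pasts. They therefore extend to disjoint lines, each of which must eventually leave the finite branch $t^+$ for good. Each does so by following iterates of $\pi$ through lines with both ends in $T^+$, until it reaches a line from $T^+$ to $T^-$. Distinct starting lines reach distinct such lines. The same holds with the signs exchanged.

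The first-return map of $\pi$ on the lines that change sides is thus defined everywhere and injective, so it is a permutation. The crossings of $e$ by these lines are therefore periodic in $(t^-,t^+)$. Since $t^\pm$ were arbitrary, these crossings are cyclic. ∎

Next, suppose that a forward orbit $\alpha$ converges to an end $\omega$, and that a line $\alpha'$ has source $\omega$. An edge far along the ray to $\omega$ defines a *triple* $(f,q,p)$. Here $f$ is the return map of the branch beyond the edge, $q$ is the state of the last entry of $\alpha$, and $p$ is the state of the first exit of $\alpha'$. We call a triple

- *open* if there is a positive set of branches whose return map extends $f$, in which entry $q$ escapes to an end and exit $p$ has an infinite past;
- *separable* if there is such a positive set in which that end differs from the source of that past;
- *closable* if some branch *closes* it, meaning that its return map extends $f$ and sends $q$ to $p$.

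There are finitely many triples. Hence almost surely all the triples that occur are open.

**Lemma 8.** *Almost surely, for all such $\alpha$ and $\alpha'$, the triples far enough along the ray are neither separable nor closable.*

*Proof.* We may assume that $\alpha$ starts at the root. If the triple at $e_{n+1}$ is separable or closable, then so is the triple at $e_n$. To see this, substitute the witnessing branches for $T_{n+1}$ and keep the finite pattern used elsewhere in $T_n$. It therefore suffices to show that neither property holds for all large $n$.

Fix the position, port and state of a configuration; there are countably many choices. Let $E$ be the event that it has an infinite past coming from the end to which $\alpha$ converges. If the triple at $e_n$ is separable and $n$ is large, the witnessing branches fit $\sigma_n$ and give this configuration a past from a different end. Infinite pasts are almost surely unique, so almost all of these substitutions destroy $E$. Lemma 2 now excludes separability for all large $n$.

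Suppose that, with positive probability, the triples are closable for all large $n$. Then there are a nonseparable triple $(f,q,p)$ and a positive set $\mathcal W$ of branches with the following properties. The return map is $f$, entry $q$ escapes to the end from which exit $p$ comes, and every triple on the ray to this end is open and closable. For each closable triple $\tau$, fix a finite branch $t_\tau$ closing it. Let $D$ bound the depths of these branches.

In a branch that closes $(f,q,p)$, call a port $x$ a *gate* for an open triple $(f',q',p')$ if:

- the excursion $q\mapsto p$ makes the passage $q'\mapsto p'$ beyond $x$;
- apart from this one passage, every passage beyond $x$ made by that excursion, or by an excursion of $f$, belongs to $f'$.

Two gates cannot have disjoint branches. If they did, we could substitute at both the positive sets given by openness. All the excursions of $f$ would survive. Entry $q$ would escape through the gate whose special passage comes first, and exit $p$ would have a past coming through the other. This would make $(f,q,p)$ separable. Hence all gates lie on one descending path.

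Let $G(x,\tau)$ be the event that the branch closes $(f,q,p)$, carries $t_\tau$ at $x$, and has $x$ as a gate for $\tau$. On this event, $x$ lies at most $D$ levels above the deepest gate. The number of these events that occur together is therefore bounded, so $\sum_{x,\tau}P_w(G(x,\tau))<\infty$.

On the other hand, take a member of $\mathcal W$ and a ray edge $x$ with triple $\tau$. Substituting $t_\tau$ at $x$ produces $G(x,\tau)$. By Lemma 1,

$$P_w(G(x,\tau))\ge c\,P_w(\mathcal W,\ x\text{ is a moderate ray edge with triple }\tau).$$

The right side has infinite sum, because every ray has infinitely many moderate edges. This is a contradiction. ∎

**Proposition 9.** *Almost surely every forward orbit that visits infinitely many vertices is good. In particular, every line is a through line.*

*Proof.* Let $E$ be the event that the orbit of a given root configuration visits infinitely many vertices but is not good. On $E$, for each $n$, form a modified tree by cutting $T_n$ at a sufficient depth, turning the edges that lead further down into stubs. The modified orbit agrees with the original one until after the original's last entry into $T_n$.

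Call an orbit *settled* if it jumps, becomes periodic or is good. Each modified orbit is settled. Indeed, if it neither jumps nor becomes periodic, it leaves the finite branch for good. After its last contact with the cut, it follows an orbit of the original tree. Since the depth is sufficient, it leaves $T_n$ on a line with source inside $T_n$ and sink outside. That line is good by Lemma 7.

Suppose that for every $m$ there is an $n>m$ whose modified orbit does not come back through $e_m$ after the original last entry. The modified $T_m$ then belongs to the set of branches that fit $\sigma_m$ and in which the last entry is settled. Almost surely no modified branch belongs to a null set of this form, so this set is positive for every $m$. Substituting its members destroys $E$, which contradicts Lemma 2.

Hence there is an $m$ such that, for all $n>m$, the modified orbit comes back through $e_m$. Fix $l\ge m$. Let $f_l$ be the return map of $T_l$, and let $q_l$ be the state of the original last entry into it. Some state $p_l$ is the state of the first subsequent return through $e_l$ for infinitely many $n$. For large such $n$, the modified $T_l$ closes $(f_l,q_l,p_l)$.

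In the original $T_l$, exit $p_l$ has pasts that begin in $T_n$ for arbitrarily large $n$. Any configuration with this property has a predecessor with the same property, so we obtain an infinite past inside $T_l$ consisting of such configurations.

The source of this past is the end $\omega$ of the original orbit. Otherwise, its remote configurations would all be preceded by crossings of one fixed edge separating the two ends. This is impossible: that edge carries finitely many configurations, and each one that leads to the exit does so in a fixed finite time.

Thus for every $l\ge m$, some line with source $\omega$ gives a closable triple at $e_l$. Lines are disjoint, so at most $|Q|$ of them have source $\omega$. One of them therefore gives infinitely many closable triples, contradicting Lemma 8. So $\mathbb P(E)=0$. The last assertion follows from Lemma 7. ∎

### Cycles in a finite list

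Fix any sequences $\ell_M\to\infty$ and $\varepsilon_M\to0$.

**Lemma 10.** *Consider the edges of $H$ for which some orbit makes two successive crossings in the same direction, at most $\varepsilon_MM$ moves apart. Their expected number is $o(M)$.*

*Proof.* Fix $\theta>0$, distinct items $u,v,a,b$, ports $i$ of $u$ and $j$ of $v$, a state $q$ and a time $t\le\varepsilon_MM$. Condition on all entries except $W_{uv}$, $W_{av}$ and $W_{ub}$.

Let $I$ be the interval between the $(i-1)$th and $i$th smallest remaining entries of row $u$, with the zeroth entry taken to be $0$. Define $J$ in the same way from row $v$ and port $j$. Let $\rho_u,\rho_v$ be the $k$th smallest remaining entries of these rows. Consider two events:

$$\text{joined:}\quad W_{uv}\in I\cap J,\quad W_{av}>\rho_v,\quad W_{ub}>\rho_u;$$

$$\text{cut:}\quad W_{av}\in J,\quad W_{ub}\in I,\quad W_{uv}>\max(\rho_u,\rho_v).$$

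We add two requirements to both events. First, $|I|>\theta$ and $\rho_u,\rho_v<1/\theta$. Second, the orbit that arrives at $v$ through port $j$ in state $q$ first uses port $i$ of $u$ at move $t$, having avoided $a$, $b$ and port $j$ of $v$. These requirements depend only on the remaining entries. Hence, for large $M$,

$$\mathbb P(\text{cut})\ge\frac{\theta}{2M}\,\mathbb P(\text{joined}).$$

In any matrix, at most one cut event occurs for each $(v,j,q,t)$. Indeed, $a$ is the $j$th associate of $v$, and running the orbit determines $u$, $i$ and $b$. The expected number of cut events is thus at most $k|Q|\varepsilon_MM^2$. The expected number of joined events is therefore at most $2k|Q|\varepsilon_MM^3/\theta$.

Call a row *regular* if its first $k+1$ order statistics are below $1/\theta$ and their spacings, starting from $0$, exceed $\theta$. An edge counted in the lemma whose two rows are regular gives joined events for at least $M^2/2$ pairs $(a,b)$. The expected number of such edges is thus $O(\varepsilon_MM/\theta)$. Finally, the limiting fraction of irregular rows tends to zero with $\theta$. ∎

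**Proposition 11.** *The expected number of configurations on cycles of $F$ with length between $\ell_M$ and $\varepsilon_MM$ is $o(M)$.*

*Proof.* Suppose that this number is at least $cM$ along a subsequence. The *trace* of a cycle is the graph of the vertices and edges it uses. Sample a matrix, biased by its number of pairs consisting of such a cycle and a vertex of its trace. Then choose one of these pairs uniformly. Each vertex belongs to at most $k|Q|$ pairs, so the matrix and chosen vertex have bounded density relative to the original matrix with a uniform vertex.

Mark the configurations of the chosen cycle, and pass to a subsequential local limit. The limiting cluster has all the almost sure properties proved above. The limiting trace $\Gamma$ is an infinite tree, and it obeys mass transport together with its marks and surroundings.

*Step 1: the trace has two ends.* Fix $A,\zeta>0$. The probability that some set of $s\le\varepsilon_MM$ items spans more than $(1+\zeta)s$ edges of weight at most $A$ is bounded by

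$$\sum_{s\le\varepsilon_MM}\big(C_{A,\zeta}(s/M)^\zeta\big)^s=o(1).$$

The expected number of heavier edges of $H$ is at most $kM\,\mathbb P(\rho>A)$, and each lies on at most $2|Q|$ cycles. Letting $A\to\infty$ and $\zeta\to0$ shows that the mean degree of $\Gamma$ is at most two. An infinite random graph obeying mass transport has mean degree at least two, with equality only if it is a tree with at most two ends (Aldous and Lyons, 2007, Theorems 6.1 and 6.2).

The marked configurations of $\Gamma$ form lines, which are through lines by Proposition 9. So $\Gamma$ has exactly two ends, and every marked line crosses every edge of the path joining them. In particular, there are finitely many marked lines.

Two marked lines of opposite directions define two triples at each edge of this path, one facing each end. None of these triples is separable or closable. Otherwise, Lemma 8 would give a last edge with such a triple facing a given end. This would single out one or two edges of an infinite graph, which mass transport forbids.

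Returning to finite $M$, with probability bounded below there is an edge $e$, at bounded distance from the chosen vertex, with the following properties.

- The crossings of $e$ by the cycle split into blocks, one for each limiting line.
- Within a block, successive crossings are joined by bounded excursions belonging to the limiting return maps $f^\pm$. The return maps of the two sides in the universal cover extend $f^\pm$.
- Each block has an odd number of crossings, and hence a direction.
- The triples formed by oppositely directed blocks are open, and neither separable nor closable.

If all the blocks have the same direction, then $e$ is counted in Lemma 10. This case has vanishing probability. We show that the other case is impossible.

*Step 2: oppositely directed blocks lead to a contradiction.* Fix a lift $\tilde e$ of $e$ to the universal cover. Lift the cycle so that a chosen block crosses $\tilde e$.

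The lifted orbit crosses $\tilde e$ only in this block. Indeed, a next crossing would be the first crossing of an oppositely directed block, and the branch of the cover would close the corresponding triple. A preceding crossing is excluded in the same way. The lifted orbit is therefore nonperiodic and is preserved by a nontrivial deck transformation. This transformation translates along an axis, and the orbit stays at bounded distance from that axis. The axis contains $\tilde e$, because the number of crossings is odd.

Let $\alpha$ and $\alpha'$ be the lifts obtained from two opposite blocks, with $\alpha$ going to the $+$ side. Let $g$ and $g'$ be their forward translations. Both axes project to the same periodic non-backtracking sequence of directed edges $(a_i)$.

Suppose that the sink of $\alpha$ were the source of $\alpha'$. Then, for some $i<j$, the edge $a_{i+n}$ would be the reverse of $a_{j-n}$ for every $n\ge0$. Halfway between $i$ and $j$, this gives either a backtrack or an edge equal to its own reverse. So these two ends differ.

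Let $(f^+,q,p)$ be the triple of $\alpha$ and $\alpha'$. For large $n$, the branches beyond $g^n\tilde e$ and $(g')^{-n}\tilde e$ are disjoint. The first is not visited by $\alpha'$, and the second is not visited by $\alpha$. Neither is visited by the excursions of $f^+$ from $\tilde e$.

By translation, $\alpha$ uses the first branch only for passages in $f^+$ followed by entry $q$. Likewise, $\alpha'$ uses the second only for exit $p$ followed by passages in $f^+$. Substitute at both places the positive set given by openness, and keep the finite pattern used in between. This shows that $(f^+,q,p)$ is separable, a contradiction. ∎

### Proof of the three laws

The three events in (1) are disjoint for large $M$, and $p_0+p_{1/2}+p_1=1$. It therefore suffices to prove the three lower bounds. Couple the search with the search on the tree.

If the tree search visits finitely many vertices, then by (S1) the two searches agree with probability tending to one. This gives the first bound. If it visits infinitely many, (S1) gives $R\ge\sqrt M/K$ except with probability $O(K^{-2})$.

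If the tree search jumps infinitely often, it lands in a safe pair by Lemma 3. Runs are finite, so it makes a heavy jump into a safe pair at a finite time. Proposition 5 now gives the second bound.

In the remaining case, the tree search follows an infinite orbit after its last jump. The law of each cluster beyond a stub is absolutely continuous with respect to the root law. By Proposition 9, the search reaches an $L$-cyclic configuration within $t$ steps, for some finite $t$ and $L$. Fix $t$ and $L$ so large that this accounts for all but an arbitrarily small part of $p_1$.

On that event, apart from vanishing probability, the finite search has $R\ge M^{1/3}$ and reaches a cyclic configuration within $t$ steps. By (S5), this configuration lies on a cycle of $F$. The length of the cycle is between $(R-t-1)/2$ and $k|Q|R$.

Let $\varepsilon_M\to0$ be arbitrary. If $R\le\varepsilon_MM$, the first $t$ steps therefore meet the set $\mathcal B$ of items on cycles of length between $M^{1/4}$ and $k|Q|\varepsilon_MM$. Proposition 11 gives $\mathbb E|\mathcal B|=o(M)$.

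Given the matrix, let $m(v)$ be the probability that the first $t$ steps from a uniform start visit $v$. Applying (S1) to two independent starts gives $\mathbb E\sum_vm(v)^2\le C_t/M$. By the Cauchy–Schwarz inequality, the probability of meeting $\mathcal B$ is at most

$$\mathbb E\sum_{v\in\mathcal B}m(v)\le\big(C_t\,\mathbb E|\mathcal B|/M\big)^{1/2}=o(1).$$

Thus $\liminf_M\mathbb P(R>\varepsilon_MM)\ge p_1$ for every sequence $\varepsilon_M\to0$. A diagonal argument gives the third bound. ∎

### Analysis of particular rules

We finally prove the Corollary.

**(a)** A search that visits infinitely many vertices uses infinitely many moderate ports with unexplored branches. At its first use, each of these is a stub with conditional probability at least $c$. If the rule never retreats, the conditional Borel–Cantelli lemma gives infinitely many jumps.

**(b)** On the tree, every step reaches a new vertex. Given the past, with probability at least $c$, the next vertex has $\xi_1>\varepsilon$ and the one after it has $\xi_k<\varepsilon$. This forces a heavy jump. Hence all pairs are safe, $p_{1/2}=1$, and $Y$ has an exponential tail. The lower bound in (2) follows from the Theorem.

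For the upper bound, (S1) and $Y_M\le k|Q|M$ give

$$\mathbb EY_M\le\mathbb EY+C\,\mathbb EY^2\le C.$$

If $v_0$ is the starting item, then $R\le2Y_M(v_0)+2\sum_{i\le N}Y_M(v_i)$. Apply (S4) with $\phi(y)=y$. The event $|V|<cM$ contributes only $O(1)$ to $\mathbb ER$.

**(c)** The first assertion is immediate. A periodic orbit of rotation on a tree recrosses every edge it crosses, and then takes the next port. It therefore uses all the ports of every vertex it visits, and covers the cluster. So $p_1$ is the probability that the root cluster is infinite.

By (S2), the mean degree of the root in its cluster is

$$d_k=\int_0^\infty\mathbb P(\xi_k>w)^2\,dw=\sum_{a,b=0}^{k-1}\binom{a+b}{a}2^{-a-b-1}.$$

In particular, $d_3=33/16$. Also $d_k=\mathbb E\min(\xi_k,\xi_k')\ge k-\sqrt{k/2}$, where $\xi_k'$ is an independent copy of $\xi_k$.

Finite trees have average degree below two, so mass transport gives $d_k\le2(1-p_1)+kp_1$. Hence, for $k\ge3$,

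$$p_1\ge\frac{d_k-2}{k-2}.$$

The right side equals $1/16$ for $k=3$ and tends to one as $k\to\infty$. ∎
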